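\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.75em}{0.75em}\smallskip}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\Rd}{R^{\dagger}}
\newcommand{\yd}{y^{\delta}}
\newcommand{\PR}{\mathbb{P}_R}

\begin{document}

\begin{center}
\Large\bf A projected gradient method of optimal complexity for Morozov's discrepancy principle in $\alpha\ell_1-\beta\ell_2$ sparsity regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.} The projected gradient (PG) method for $\alpha\ell_1-\beta\ell_2$ regularization depends on the radius of an $\ell_1$-ball, which Ding and Han choose by Morozov's discrepancy principle. We determine the cost of this choice. For every bounded operator $A$ from $\ell_2$ into a Hilbert space, every solution $\xd\in\ell_1$ and every noise level $\delta$, our algorithm finds such a radius, verifies it, and stops after $O(\kappa\log(\|\xd\|_1/\delta))$ applications of $A$ and $A^*$. Here $\kappa$ is the factor by which the $\ell_1$-constrained problem amplifies noise of size $\delta$. The algorithm is given neither $\kappa$ nor any information on $\xd$, and no restricted isometry or source condition is assumed. As $\delta\to0$, no deterministic method has a better worst-case order. With this radius and $\beta\le c\delta/\kappa$, all stationary points of the non-convex problem satisfy the discrepancy principle, and this range of $\beta$ is sharp in order. For injective $A$ and sparse $\xd$, the error $O(\delta)$ is reached in $O(\log(1/\delta))$ steps. Soft thresholding needs at least $\delta^{-1+o(1)}$ steps for Gaussian deblurring.
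\end{quote}

\section{Introduction}

This paper concerns the work needed to regularize an ill-posed equation
\begin{equation}\label{eq}
Ax=y,
\end{equation}
in which $A$ is a bounded linear operator from $\ell_2$ (or $\mathbb{R}^d$) into a real Hilbert space $Y$, scaled so that $\|A\|\le1$. The equation has a solution $\xd\in\ell_1$, typically a sparse one. We are given $\delta>0$ and data $\yd$ with $\|\yd-y\|_Y\le\delta$.

Ding and Han (\cite{DH19}) regularize \eqref{eq} by the non-convex function
\begin{equation}\label{J}
\mathcal{J}(x)=\tfrac12\|Ax-\yd\|_Y^2+\alpha\|x\|_1-\beta\|x\|_2,\qquad \alpha\ge\beta\ge0.
\end{equation}
They minimize it by the soft thresholding (ST) iteration
\begin{equation}\label{ST}
z^k=\mathbb{S}_\alpha\big(x^k+\beta w^k-A^*(Ax^k-\yd)\big),\qquad x^{k+1}=x^k+s^k(z^k-x^k),
\end{equation}
where $s^k\in[0,1]$ and $w^k=x^k/\|x^k\|_2$. We put $w^k=0$ if $x^k=0$, and absorb their step parameter $\lambda$ in the scaling of $A$. In \cite{DH20}, following Daubechies, Fornasier and Loris (\cite{DFL08}), they pass to the problem
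\begin{equation}\label{D}
\min\ \tfrac12\|Ax-\yd\|_Y^2-\beta\|x\|_2\quad\text{subject to}\quad x\in B_R:=\{x\mid\|x\|_1\le R\}
\end{equation}
and to the PG iteration
\begin{equation}\label{PG}
x^{k+1}=\PR\big(x^k+\beta w^k-A^*(Ax^k-\yd)\big).
\end{equation}
The choice $w^k=x^k/\|x^k\|_2$ gives their first method with unit step size, and $w^k=x^{k+1}/\|x^{k+1}\|_2$ gives their second. They take $\beta=O(\delta)$ and vary $R$ until the computed solution satisfies Morozov's discrepancy principle
\begin{equation}\label{MDP}
\tau_1\delta\le\|Ax-\yd\|_Y\le\tau_2\delta.
\end{equation}
In one of their experiments PG takes seconds where ST takes more than an hour.

This leaves three questions. The first is whether a suitable radius exists. The discrepancy of a non-convex problem can jump, and the existence theorem for the parameter in \cite{DH20} assumes that it does not jump across the interval in \eqref{MDP}; see \cite{DLHW25} for later work on this difficulty. The second is how much it costs to find the radius. A residual that stalls above $\tau_2\delta$ may mean that $R$ is too small, or only that convergence is slow. The third is whether PG is still faster than ST when this cost is included. We answer all three.

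\subsection{Some iteration bounds for sparsity regularization}

For $\beta=0$ and fixed $\alpha$, soft thresholding converges linearly under a mild injectivity condition (\cite{BL08}), but the constants depend on $\alpha$. For random matrices, PG converges linearly if it is given the exact radius $\|\xd\|_1$ (\cite{ORS18}). Continuation in $\alpha$ is analyzed under conditions of restricted isometry type in \cite{XZ13}, and for the $\ell_1-\ell_2$ penalty in \cite{HWY26}. Such conditions fail for compact operators on $\ell_2$. In the theory of iterative regularization, the stopping index is of order $\delta^{-1}$ for the primal-dual method of \cite{MMRV22}. It is of order $\delta^{q-2}$ for the dual gradient method of \cite{J22}, which assumes a strongly convex penalty and a variational source condition with exponent $q\in(0,1]$.

Two lines of work are closest to ours. Level-set methods (\cite{BF08,ABDFR19}) find the radius by root finding. They visit logarithmically many radii, but each needs a lower bound for a constrained least squares problem. The general guarantee for such a bound is of order $R/\delta$ accelerated steps. Restart schemes (\cite{RBA20,LMNS20,ACN23}) converge linearly under a sharpness inequality, which in \cite{ACN23} need only hold up to the noise level. Unknown constants are handled by a grid of guesses or by parallel copies, at the price of logarithmic factors. These schemes guarantee a good iterate after sufficiently many steps, but that number depends on the unknown constants. To our knowledge, no earlier method stops by itself, with a verified radius, within a bound of the form \eqref{main} below.

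\subsection{Contribution and organization}

Put $\Rd=\|\xd\|_1$ and
\begin{equation}\label{omega}
\begin{aligned}
\omega(\delta)&=\sup\{\|x-\xd\|_2\mid x\in B_{\Rd},\ \|A(x-\xd)\|_Y\le\delta\},\\
\kappa&=\kappa(\delta)=\max\{1,\omega(\delta)/\delta\}.
\end{aligned}
\end{equation}
Thus $\omega(\delta)$ measures the accuracy guaranteed by the data together with the exact radius $\Rd$, and $\kappa$ is the corresponding amplification of the noise.

Our main result is Theorem \ref{thm:main}. Given only $A$, $\yd$, $\delta$ and $1\le\tau_1<\tau_2$, a PG method with momentum returns a radius $R<\Rd$ and a point $\bar x\in B_R$ that satisfies \eqref{MDP}. Its error and the number $N$ of applications of $A$ and $A^*$ obey
\begin{equation}\label{main}
\|\bar x-\xd\|_2\le(\tau_2+1)\,\omega(\delta),\qquad N\le C(\tau_1,\tau_2)\,\kappa(\delta)\log\Big(2+\frac{\|\xd\|_1}{\delta}\Big).
\end{equation}
There is no further assumption on $A$ or $\xd$. The bound on $N$ has the order that is already necessary for a square linear system with condition number $\kappa$.

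The main new step is the verification of a radius. After $O(\kappa)$ PG steps one has a lower bound for the squared residual on $B_R$, up to a linear error term. This term is too large to be estimated by the diameter of $B_R$. We cancel it by running the iteration again with an added linear term of the same form as $\beta w^k$ in \eqref{PG}. Each repetition halves the error term.

We then show that, at the computed radius, both methods \eqref{PG} satisfy \eqref{MDP} after $O(\kappa^2\log(\Rd/\delta))$ steps from any starting point in $B_R$, provided $\beta\le c\delta/\kappa$. If $\xd$ is sparse and $A$ is injective, $\kappa$ is bounded and this is the choice $\beta=O(\delta)$ of \cite{DH20}. Our error bounds tend to zero when $\xd$ is the unique solution of least $\ell_1$-norm. We do not address solutions that can be recovered only with the help of the non-convex term.

Section \ref{sec2} collects notation and basic estimates. Section \ref{sec3} determines the radius, and Section \ref{sec4} treats the non-convex iteration. Section \ref{sec5} contains the lower bounds. Section \ref{sec6} compares PG with ST for compressive sensing and image deblurring.

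\section{Preliminaries}\label{sec2}

We write $\PR$ for the metric projection of $\ell_2$ onto $B_R$, and $(\mathbb{S}_\alpha x)_i=\operatorname{sign}(x_i)\max\{|x_i|-\alpha,0\}$. The set $B_R$ is convex and weakly compact in $\ell_2$, with diameter $2R$. Fix $1\le\tau_1<\tau_2$. We assume $\|\yd\|_Y>\tau_2\delta$, since otherwise $x=0$ already satisfies the error bound in \eqref{main}.

\begin{definition}
The excess discrepancy and its value function are
\[
E(x)=\tfrac12\big(\|Ax-\yd\|_Y^2-\tau_1^2\delta^2\big),\qquad p(R)=\min_{x\in B_R}E(x).
\]
We also put
\[
\varepsilon=\frac{(\tau_2^2-\tau_1^2)\delta^2}{4},\qquad \Delta_0=\frac{(\tau_2-\tau_1)\delta}{8},\qquad
\Gamma=\frac{23\,\tau_2\,\kappa}{\sqrt{\tau_2^2-\tau_1^2}},\qquad \Lambda=\log_2\frac{\Rd}{\Delta_0}.
\]
\end{definition}

The algorithms use $\varepsilon$ and $\Delta_0$. The numbers $\Gamma$ and $\Lambda$ occur only in the analysis. Condition \eqref{MDP} is equivalent to $0\le E(x)\le2\varepsilon$. The function $p$ is convex and non-increasing, and $p(\Rd)\le E(\xd)\le0$.

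Since $\Rd\ge\|y\|_Y>(\tau_2-1)\delta\ge8\Delta_0$, we have $\Lambda\ge3$. Moreover $\varepsilon\ge16\Delta_0^2$ and $\varepsilon\ge4\Delta_0\delta$, so that
\begin{equation}\label{Emax}
E(x)\le2(\Rd)^2+2\Rd\delta\le4^{\Lambda}\varepsilon\qquad\forall\,x\in B_{\Rd}.
\end{equation}

The next lemma is known in substance (\cite{GHS11,FG18}).

\begin{lemma}\label{lem:omega}
{\rm(i)} $\omega(s\delta)\le s\,\omega(\delta)$ for $s\ge1$.

{\rm(ii)} If $\xd$ is the unique solution of \eqref{eq} of least $\ell_1$-norm, in particular if $A$ is injective, then $\omega(\delta)\to0$ as $\delta\to0$.

{\rm(iii)} If in addition $\xd$ has finite support, then $\sup_{\delta>0}\kappa(\delta)<\infty$.
\end{lemma}
\begin{proof}
For (i), replace $x$ by $\xd+(x-\xd)/s$ in \eqref{omega}.

For (ii), let $x^j\in B_{\Rd}$ and $Ax^j\to y$. Every weak cluster point lies in $B_{\Rd}$ and solves \eqref{eq}, so $x^j\rightharpoonup\xd$. Together with $\|x^j\|_1\le\Rd$, this gives $\limsup_j\sum_{i>I}|x^j_i|\le\sum_{i>I}|\xd_i|$ for every $I$. Hence $x^j\to\xd$ in $\ell_1$.

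For (iii), let $S$ be the support of $\xd$. Every $h\in B_{\Rd}-\xd$ satisfies
\begin{equation}\label{cone}
\sum_{i\in S}\operatorname{sign}(\xd_i)h_i+\sum_{i\notin S}|h_i|\le0.
\end{equation}
If $\kappa$ is unbounded, there are unit vectors $h^j$ satisfying \eqref{cone} with $Ah^j\to0$. They obey $1\le\|h^j\|_1\le2\sum_{i\in S}|h^j_i|$. A weak cluster point $h$ is therefore nonzero. It satisfies $Ah=0$ and, by Fatou's lemma, \eqref{cone}. Then $\xd+sh$ is a second solution in $B_{\Rd}$ for small $s>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:diam}
Let $t\ge\varepsilon/8$, and let $u,u'\in B_{\Rd}$ satisfy $E(u)\le t$ and $E(u')\le t$. Then $\|u-u'\|_2\le\Gamma\sqrt t$.
\end{lemma}
\begin{proof}
Put $\varrho^2=32\tau_2^2t/(\tau_2^2-\tau_1^2)$. The assumption on $t$ means $\delta^2\le32t/(\tau_2^2-\tau_1^2)$. Hence $\delta\le\varrho$ and $\|Au-\yd\|_Y^2\le2t+\tau_1^2\delta^2\le\varrho^2$. Lemma \ref{lem:omega}\,(i) gives $\|u-\xd\|_2\le\omega(2\varrho)\le2\kappa\varrho$. The same holds for $u'$, and $4\kappa\varrho\le\Gamma\sqrt t$.
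\end{proof}

Our building block is Nesterov's accelerated method in the projected form of \cite{AT06}. Given $\bar x\in B_R$ and $b\in\ell_2$, let
\[
F(u)=E(u)-\langle b,u-\bar x\rangle,\qquad \nabla F(u)=A^*(Au-\yd)-b.
\]
Put $x^0=v^0=\bar x$ and $\theta_k=2/(k+2)$. For $k=0,\dots,n-1$, compute
\begin{equation}\label{APG}
\begin{aligned}
z^k&=(1-\theta_k)x^k+\theta_kv^k,\\
v^{k+1}&=\PR\big(v^k-\tfrac{k+1}{2}\nabla F(z^k)\big),\\
x^{k+1}&=(1-\theta_k)x^k+\theta_kv^{k+1}.
\end{aligned}
\end{equation}
We call these $n$ steps a \emph{block}, and write
\[
(x',g)=\mathrm{PG}_n(R,b,\bar x),\qquad\text{where}\quad x'=x^n,\quad g=\frac{4(v^n-\bar x)}{n(n+1)}.
\]
A block and the evaluation of $E(x')$ require $n$ projections and $2n+1$ applications of $A$ or $A^*$.

\begin{lemma}\label{lem:block}
Let $(x',g)=\mathrm{PG}_n(R,b,\bar x)$. Then $x'\in B_R$, and for all $u\in B_R$,
\begin{align}
F(x')&\le F(u)+2n^{-2}\|u-\bar x\|_2^2,\label{b1}\\
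F(x')&\le F(u)+\langle g,u-\bar x\rangle.\label{b2}
\end{align}
If $u^*$ minimizes $F$ on $B_R$ and $D=\|u^*-\bar x\|_2$, then
\begin{equation}\label{b3}
\|x'-\bar x\|_2\le2D,\qquad\|g\|_2\le8D/n^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $a_k=(k+1)/2$ and $T_k=k(k+1)/4$. Then $T_{k+1}=T_k+a_k$, $T_{k+1}\theta_k=a_k$ and $T_{k+1}\theta_k^2\le1$. Let $l_k\le F$ be the linearization of $F$ at $z^k$. Since $\|A\|\le1$ and $x^{k+1}-z^k=\theta_k(v^{k+1}-v^k)$,
\[
T_{k+1}F(x^{k+1})\le T_kF(x^k)+a_kl_k(v^{k+1})+\tfrac12\|v^{k+1}-v^k\|_2^2.
\]
The point $v^{k+1}$ minimizes the strongly convex function $a_kl_k+\frac12\|\cdot-v^k\|_2^2$ on $B_R$. So the last two terms are at most $a_kF(u)+\frac12\|u-v^k\|_2^2-\frac12\|u-v^{k+1}\|_2^2$. Summation gives, for $1\le k\le n$,
\[
T_k\big(F(x^k)-F(u)\big)\le\tfrac12\|u-\bar x\|_2^2-\tfrac12\|u-v^k\|_2^2\le\langle v^k-\bar x,u-\bar x\rangle.
\]
This implies \eqref{b1} and \eqref{b2}. For $u=u^*$ it gives $\|v^k-u^*\|_2\le D$, hence $\|v^k-\bar x\|_2\le2D$. As $x'$ is a convex combination of the $v^k$, \eqref{b3} follows.
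\end{proof}

\section{The projected gradient method with a verified radius}\label{sec3}

The analysis below requires $n\ge32\Gamma$, and $\Gamma$ is unknown. We therefore double $n$ until the result passes a test. The test must be correct for every $n$, and it must succeed once $n\ge32\Gamma$.

\subsection{Verification of a radius}

Algorithm \ref{alg1} tries to prove that $p(R)>0$. This inequality implies $R<\Rd$, and it implies the left inequality of \eqref{MDP} for every $x\in B_R$.

\begin{algorithm}
\caption{Verification of the radius $R$}\label{alg1}
\begin{algorithmic}
\STATE Given $n\ge1$, $R\ge\Delta_0$ and $\bar x\in B_R$ with $t:=E(\bar x)\ge\varepsilon/8$, set $\mu=\sqrt t/n$, $b=0$.
\FOR{$j=1,2,\dots$}
\STATE $(x',g)=\mathrm{PG}_n(R,b,\bar x)$
\STATE if $E(x')-\langle b,x'-\bar x\rangle<t/2$ or $\|g\|_2>\mu/2$, report failure and stop
\STATE set $e^j=g$ if $j=1$, and $e^j=\dfrac{\|e^{j-1}\|_2}{\mu+\|e^{j-1}\|_2}\,g$ otherwise
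\STATE if $4R\|e^j\|_2<t$, report success and stop
\STATE $b=\mu e^j/\|e^j\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
For every $n$, Algorithm \ref{alg1} stops after at most $3+\log_2(R/\Delta_0)$ blocks. If it reports success, then $p(R)>0$.
\end{lemma}
\begin{proof}
Consider the convex set
\[
\mathcal{C}=\{e\in\ell_2\mid E(u)+\langle e,u-\bar x\rangle\ge t/2\ \text{ for all }u\in B_R\}.
\]
If a block does not lead to failure, then $F(x')\ge t/2$, and \eqref{b2} shows that $g-b\in\mathcal{C}$. We claim that
\begin{equation}\label{halve}
e^j\in\mathcal{C},\qquad\|e^j\|_2\le2^{-j}\mu.
\end{equation}
For $j=1$ this holds because $b=0$ and $\|g\|_2\le\mu/2$. For $j>1$ we have $\|e^{j-1}\|_2\,b=\mu e^{j-1}$, and therefore
\[
e^j=\frac{\mu}{\mu+\|e^{j-1}\|_2}\,e^{j-1}+\frac{\|e^{j-1}\|_2}{\mu+\|e^{j-1}\|_2}\,(g-b)\in\mathcal{C}.
\]
Also $\|e^j\|_2\le\|e^{j-1}\|_2\|g\|_2/\mu\le\|e^{j-1}\|_2/2$. This proves \eqref{halve}.

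Since $\mu\le\sqrt t$ and $\sqrt t\ge\Delta_0$, the condition $4R\|e^j\|_2<t$ holds as soon as $2^j>4R/\Delta_0$. When it holds, $E(u)\ge t/2-2R\|e^j\|_2>0$ for all $u\in B_R$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $n\ge32\Gamma$, $R\le\Rd$ and $p(R)\ge7t/8$, then Algorithm \ref{alg1} reports success.
\end{lemma}
\begin{proof}
In any block we have $\|b\|_2\le\mu$. Let $u^*$ and $D$ be as in Lemma \ref{lem:block}. From $F(u^*)\le F(\bar x)=t$ we get $E(u^*)\le t+\mu D$. Lemma \ref{lem:diam}, applied at the level $t+\mu D$, gives
\[
D^2\le\Gamma^2(t+\mu D)\le\Gamma^2t+\Gamma\sqrt t\,D.
\]
Hence $D\le2\Gamma\sqrt t$. By \eqref{b3},
\[
F(x')\ge p(R)-2\mu D\ge\frac{7t}{8}-\frac{4\Gamma t}{n}\ge\frac t2,\qquad
\|g\|_2\le\frac{16\Gamma\sqrt t}{n^2}\le\frac\mu2.
\]
So failure is never reported, and the algorithm stops by Lemma \ref{lem:sound}.
\end{proof}

These lemmas rest on the duality between small primal level sets and large balls in dual level sets, studied for conic programs in \cite{F03}. The cancellation of an error vector by an opposite one is modeled on von Neumann's algorithm (\cite{EF00}) and on the proof of the open mapping theorem.

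\subsection{Determination of the radius $R$}

Algorithm \ref{alg2} enlarges the ball by trial increments $\Delta$. A trial is rejected if it reduces $E$ too much, because the trial radius may then exceed $\Rd$. A radius is verified at the end, and otherwise only when $\log_2(R/\Delta_0)$ has more than doubled. We call the computation for one value of $n$ a \emph{pass}.

\begin{algorithm}
\caption{PG algorithm for Morozov's discrepancy principle}\label{alg2}
\begin{algorithmic}
\STATE Set $M=5+10\log_2(E(0)/\varepsilon)$.
\FOR{$n=1,2,4,8,\dots$}
\STATE $x=0$, $R=0$, $\Delta=\Delta_0$, $R_c=\Delta_0$
\LOOP
\STATE $(x',g)=\mathrm{PG}_n(R+\Delta,0,x)$
\IF{$E(x')\le E(x)/8$}
\STATE reject the trial: $\Delta=\Delta/2$
\STATE if this pass has had more than $M$ rejections, go to the next $n$
\ELSE
\STATE accept the trial: $x=x'$, $R=R+\Delta$, $\Delta=2\Delta$
\IF{$E(x)\le\varepsilon$ or $R\ge2R_c^2/\Delta_0$}
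\STATE run Algorithm \ref{alg1} with $(n,R,x)$; if it fails, go to the next $n$
\STATE if $E(x)\le\varepsilon$, return $R$ and $\bar x=x$; otherwise set $R_c=R$
\ENDIF
\ENDIF
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every trial starts from a point with $E(x)>\varepsilon$, so every accepted point has $E(x')>\varepsilon/8$. By \eqref{b1} with $u=x$, we also have $E(x')\le E(x)$. The first trial of a pass is always accepted. Indeed, $E(0)\ge4\Delta_0\|\yd\|_Y$, and hence
\[
p(\Delta_0)\ge E(0)-\Delta_0\|\yd\|_Y\ge\tfrac34E(0).
\]
In particular, all calls of Algorithm \ref{alg1} have admissible input.

\begin{lemma}\label{lem:pass}
Every pass uses at most $C\Lambda$ blocks, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:sound}, $R_c\le\Rd$ throughout. Before each trial, $R<2R_c^2/\Delta_0$. After the first trial we always have $\Delta\le2R$, so a later acceptance multiplies $R$ by at most $3$. Hence $R\le6(\Rd)^2/\Delta_0$, and
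\begin{equation}\label{Rmax}
\log_2(R/\Delta_0)\le2\Lambda+3.
\end{equation}
By \eqref{Emax}, there are at most $M+1\le6+20\Lambda$ rejections. After $i\ge1$ acceptances and $j$ rejections, $2^{i-j}\Delta_0=\Delta\le2R$, so $i\le j+2\Lambda+4$. Thus there are $O(\Lambda)$ trials.

Let $\rho_1,\rho_2,\dots$ be the values of $\log_2(R/\Delta_0)$ at the calls of Algorithm \ref{alg1}, and let $\rho_0=0$. Except possibly at the last call, $\rho_{i+1}\ge2\rho_i+1$. By \eqref{Rmax} and Lemma \ref{lem:sound}, the calls use at most $\sum_{i\ge1}(3+\rho_i)=O(\Lambda)$ blocks.
\end{proof}

\begin{lemma}\label{lem:success}
A pass with $n\ge32\Gamma$ returns a result.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:pass}, it suffices to show that the pass is not abandoned.

First we show by induction that $R\le\Rd$ and that no verification fails. Consider a trial from $(x,R,\Delta)$ with $R\le\Rd$. Put $t=E(x)$, $t'=E(x')$, $R'=R+\Delta$ and $\hat R=\min\{R',\Rd\}$. A minimizer $u$ of $E$ on $B_{\hat R}$ has $E(u)\le t$, so $\|u-x\|_2\le\Gamma\sqrt t$ by Lemma \ref{lem:diam}. Then \eqref{b1} gives
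\begin{equation}\label{trial}
t'\le p(\hat R)+t/64.
\end{equation}
If $R'\ge\Rd$, then $p(\hat R)\le0$ and the trial is rejected. An accepted trial therefore satisfies
\begin{equation}\label{acc}
R'<\Rd,\qquad t<8t',\qquad p(R')\ge t'-t/64\ge7t'/8.
\end{equation}
By Lemma \ref{lem:complete}, every verification succeeds.

Next we show that there are at most five consecutive rejections. Suppose that the above trial was accepted. For $0<\Delta'\le\Delta/16$, the convexity of $p$, the bound $p(R)\le t$ and \eqref{acc} give
\[
p(R'+\Delta')\ge p(R')-\frac{\Delta'}{\Delta}\big(p(R)-p(R')\big)\ge\frac{7t'}8-\frac{t'}2>\frac{t'}8.
\]
A trial with increment $\Delta'$ is then accepted. Only the increments $2\Delta$, $\Delta$, $\Delta/2$, $\Delta/4$ and $\Delta/8$ can be rejected.

Finally, suppose that an accepted trial from $(x,R,\Delta)$ directly follows a rejection. The rejected trial produced $\tilde x\in B_{R+2\Delta}$ with $E(\tilde x)\le t/8$. Since $(x+\tilde x)/2\in B_{R+\Delta}$, we have $p(R')\le9t/16$. By \eqref{trial}, $t'\le37t/64<t/\sqrt2$. Each string of consecutive rejections is thus followed by a reduction of $E$ by a factor of at least $\sqrt2$. Trials are made only while $E(x)>\varepsilon$, so there are at most $1+2\log_2(E(0)/\varepsilon)$ such strings. The number of rejections is at most $M$.
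\end{proof}

\begin{theorem}\label{thm:main} {\rm(Complexity)}
Let $\|A\|\le1$, $\xd\in\ell_1$, $\|A\xd-\yd\|_Y\le\delta$, $1\le\tau_1<\tau_2$ and $\|\yd\|_Y>\tau_2\delta$. Then Algorithm \ref{alg2} stops. It returns $R$ and $\bar x\in B_R$ such that
\[
R<\|\xd\|_1,\qquad0<p(R)\le E(\bar x)\le\varepsilon.
\]
In particular, $\bar x$ satisfies \eqref{MDP}, and $\|\bar x-\xd\|_2\le(\tau_2+1)\,\omega(\delta)$. The total number of projections and of applications of $A$ and $A^*$ is at most
\[
C\,\frac{\tau_2}{\sqrt{\tau_2^2-\tau_1^2}}\;\kappa(\delta)\,\log\frac{8\|\xd\|_1}{(\tau_2-\tau_1)\delta},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:success}, the last pass has $n<64\Gamma$. By Lemma \ref{lem:pass}, a pass costs $O(n\Lambda)$ operations. Summation over the powers of two gives $O(\Gamma\Lambda)$.

Whichever pass returns the result, it has $E(\bar x)\le\varepsilon$, and $p(R)>0$ by Lemma \ref{lem:sound}. Since $p(\Rd)\le0$, we get $R<\Rd$. Finally, $\|A(\bar x-\xd)\|_Y\le(\tau_2+1)\delta$, and the error bound follows from Lemma \ref{lem:omega}\,(i).
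\end{proof}

\begin{corollary}\label{cor}
Let $A$, $\xd\ne0$, $\tau_1$ and $\tau_2$ be fixed, and let $\delta\to0$.

{\rm(i)} If $\xd$ is the unique solution of least $\ell_1$-norm, then $\bar x\to\xd$. If $\xd$ is also sparse, then $\|\bar x-\xd\|_2=O(\delta)$ and the cost is $O(\log(1/\delta))$.

{\rm(ii)} Suppose that, for some $c_1,c_2>0$ and $0<q\le1$, the variational source condition
\[
c_1\|x-\xd\|_1\le\|x\|_1-\|\xd\|_1+c_2\|A(x-\xd)\|_Y^q\qquad\forall\,x\in\ell_1
\]
holds. Then $\|\bar x-\xd\|_1=O(\delta^q)$ and the cost is $O(\delta^{q-1}\log(1/\delta))$.
\end{corollary}
\begin{proof}
Part (i) follows from Lemma \ref{lem:omega}. In (ii), we have $c_1\|x-\xd\|_1\le c_2\|A(x-\xd)\|_Y^q$ on $B_{\Rd}$. This bounds both the error of $\bar x$ and $\omega(\delta)$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only that $B_R=RB_1$, where $B_1$ is a closed convex subset of the unit ball of a Hilbert space and $0\in B_1$. The theorem therefore holds, with the same constant, when $\|\cdot\|_1$ is replaced by the gauge of any such set. Examples are group sparsity norms and the nuclear norm.
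\end{remark}

\section{The projected gradient method for the non-convex problem}\label{sec4}

In this section $R$ and $\bar x$ are the output of Algorithm \ref{alg2}. We allow arbitrary vectors $w^k$ with $\|w^k\|_2\le1$ in \eqref{PG}, which covers both choices in \cite{DH20}. A \emph{stationary point} of \eqref{D} is a point $x$ with $x=\PR(x+\beta w-\nabla E(x))$ for some subgradient $w$ of $\|\cdot\|_2$ at $x$. Every local minimizer of \eqref{D} is stationary.

\begin{lemma}\label{lem:step}
If $x^0\in B_R$, the iterates \eqref{PG} satisfy, for all $u\in B_R$,
\begin{align}
E(x^{k+1})&\le E(u)+\tfrac12\|x^k-u\|_2^2-\tfrac12\|x^{k+1}-u\|_2^2+\beta\|x^{k+1}-u\|_2,\label{s1}\\
E(x^{k+1})&\le E(x^k)+\beta^2/2.\label{s2}
\end{align}
\end{lemma}
\begin{proof}
Let $Q(u)=E(x^k)+\langle\nabla E(x^k),u-x^k\rangle+\frac12\|u-x^k\|_2^2$. Then $E(u)\le Q(u)\le E(u)+\frac12\|u-x^k\|_2^2$. The point $x^{k+1}$ minimizes $Q-\beta\langle w^k,\cdot\rangle$ on $B_R$, so
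\[
Q(x^{k+1})\le Q(u)-\tfrac12\|x^{k+1}-u\|_2^2+\beta\langle w^k,x^{k+1}-u\rangle.
\]
This gives \eqref{s1}. The choice $u=x^k$ gives \eqref{s2}.
\end{proof}

\begin{theorem}\label{thm:nonconvex} {\rm(Discrepancy principle for \eqref{D})}
Under the assumptions of Theorem \ref{thm:main}, let
\begin{equation}\label{beta}
0\le\beta\le\frac{\sqrt\varepsilon}{12\Gamma}=\frac{\tau_2^2-\tau_1^2}{552\,\tau_2}\cdot\frac{\delta}{\kappa(\delta)}.
\end{equation}
Then, for every $x^0\in B_R$ and every $k\ge\lceil4\Gamma^2\rceil(\Lambda+2)$, the iterate $x^k$ of \eqref{PG} satisfies \eqref{MDP} and
\[
\|x^k-\xd\|_2\le(\tau_2+1)\,\omega(\delta).
\]
The same two conclusions hold for every stationary point of \eqref{D}.
\end{theorem}
\begin{proof}
Put $L=\lceil4\Gamma^2\rceil\le5\Gamma^2$, so that $L\beta^2/2\le\varepsilon/8$. Suppose that $E(x^j)\le t$ with $t\ge\varepsilon$. By \eqref{s2}, $E(x^k)\le2t$ for $j\le k\le j+L$. Since $E(\bar x)\le\varepsilon$ and $R<\Rd$, Lemma \ref{lem:diam} gives $\|x^j-\bar x\|_2\le\Gamma\sqrt t$, and $\|x^k-\bar x\|_2\le\Gamma\sqrt{2t}$ for these $k$. Summing \eqref{s1} with $u=\bar x$, we obtain
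\[
\frac1L\sum_{k=j+1}^{j+L}E(x^k)\le\varepsilon+\frac{\Gamma^2t}{2L}+\beta\Gamma\sqrt{2t}\le\varepsilon+\frac t4.
\]
One of these iterates has $E(x^k)\le\varepsilon+t/4$. By \eqref{s2}, $E(x^{j+L})\le t/4+9\varepsilon/8$.

Induction from \eqref{Emax} now yields $E(x^{iL})\le(4^{\Lambda-i}+3/2)\varepsilon$ for all $i\ge0$. If $k\ge L(\Lambda+2)$, then $i=\lfloor k/L\rfloor\ge\Lambda+1$, and \eqref{s2} gives
\[
0<p(R)\le E(x^k)\le\big(\tfrac14+\tfrac32+\tfrac18\big)\varepsilon<2\varepsilon.
\]
This is \eqref{MDP}, and the error bound follows as in Theorem \ref{thm:main}. A stationary point generates a constant sequence of the form \eqref{PG}, so it satisfies the same bounds.
\end{proof}

No assumption on jumps of the discrepancy is needed here, and one radius serves all $\beta$ in \eqref{beta} and all stationary points.

\begin{remark}
The order $\delta/\kappa$ in \eqref{beta} cannot be improved. Let $A=K^{-1}I$ on $\mathbb{R}^2$ with $K\ge1$, and let $\xd=(2,1)$, $\yd=y$ and $\tau_2K\delta\le1/4$. Then $\kappa=K$. Suppose that $x$ is stationary for some radius and satisfies \eqref{MDP}. Then $\|x-\xd\|_2\le1/4$. Small moves along $\pm(1,-1)$ preserve $\|x\|_1$, so
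\[
\frac\beta4\le\beta\,\frac{x_1-x_2}{\|x\|_2}=\langle A^*(Ax-y),(1,-1)\rangle\le\frac{\sqrt2\,\tau_2\delta}{K}.
\]
Thus for $\beta>6\tau_2\delta/\kappa$ no radius satisfies the discrepancy principle.
\end{remark}

\section{Lower bounds for the number of iterations}\label{sec5}

We first show that the order in Theorem \ref{thm:main} is optimal. The proof adapts Nemirovsky's resisting oracle argument for linear equations (\cite{N92}).

\begin{theorem}\label{thm:lower} {\rm(Optimality)}
Let $K\ge3$ and $0<\delta\le1/(\tau_2^2K)$. Let $N\ge0$ be an integer with $N+1\le\frac K{12}\log(1/\delta)$, and put $d=2N+2$. Consider a deterministic algorithm that receives $\delta$ and a unit vector $\yd=y\in\mathbb{R}^d$, and accesses $A$ through at most $N$ products with $A$ or $A^*$. There is an invertible $d\times d$ matrix $A$ with
\[
\|A\|\le1,\qquad\kappa(\delta)\le K,\qquad\|\xd\|_1\le\delta^{-2},
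\]
for which the output $x$ has $\|Ax-y\|_2>\tau_2\delta$.
\end{theorem}
\begin{proof}
Let $q=(K-1)/(K+1)$. For orthonormal bases $(u_j)$ and $(v_j)$ of $\mathbb{R}^d$ with $u_1=y$, define $A$ by
\[
Av_j=\frac{u_j-qu_{j+1}}{1+q},\qquad\text{so that}\qquad A^*u_j=\frac{v_j-qv_{j-1}}{1+q},
\]
where $u_{d+1}=v_0=0$. The singular values lie in $[1/K,1]$, so $\kappa\le K$. The solution is $\xd=(1+q)\sum_jq^{j-1}v_j$. Hence $\|\xd\|_2^2\le K$ and $\|\xd\|_1\le\sqrt{dK}\le\delta^{-2}$.

We choose the bases while the algorithm runs. We may assume that it makes exactly $N$ products. Suppose that $u_1,\dots,u_{2k+1}$ and $v_1,\dots,v_{2k}$ have been fixed after $k$ products. If the next request is $Az$, choose $v_{2k+1}$ so that $z\in\operatorname{span}\{v_1,\dots,v_{2k+1}\}$. If it is $A^*z$, choose $u_{2k+2}$ so that $z\in\operatorname{span}\{u_1,\dots,u_{2k+2}\}$. Extend the two systems arbitrarily up to $u_{2k+3}$ and $v_{2k+2}$. This determines the answer. After $N$ products, choose $v_{d-1}$ so that the output $x$ lies in $\operatorname{span}\{v_1,\dots,v_{d-1}\}$, and complete the bases.

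The vector $h=\sum_jq^{d-j}u_j$ is orthogonal to $Av_j$ for $j<d$, and $\|h\|_2^2\le(1-q^2)^{-1}\le K$. Since $\log(1/q)\le3/K$,
\[
\|Ax-y\|_2\ge\frac{\langle h,y\rangle}{\|h\|_2}\ge\frac{q^{d-1}}{\sqrt K}>\sqrt{\frac\delta K}\ge\tau_2\delta.
\]
This proves the theorem.
\end{proof}

Next we turn to ST. A nonzero stationary point $x$ of \eqref{J} has $\|A^*(Ax-\yd)\|_\infty\ge\alpha-\beta$. For a fixed ratio $\beta/\alpha<1$, condition \eqref{MDP} therefore forces $\alpha=O(\delta)$, which is also the choice made in \cite{DH20}. The following lemma shows that ST then moves slowly in directions that $A$ nearly annihilates.

\begin{lemma}\label{lem:ST}
Let $\alpha\ge\beta\ge0$ and $x^0\in\ell_1$. For any step sizes $s^k\in[0,1]$ and any $v\in\ell_1$, the iterates \eqref{ST} satisfy
\[
|\langle x^k-x^0,v\rangle|\le k\Big(2\alpha\|v\|_1+\sqrt{2\mathcal{J}(x^0)}\,\|Av\|_Y\Big).
\]
\end{lemma}
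\begin{proof}
Let $r^k=Ax^k-\yd$. The convex function
\[
z\mapsto\tfrac12\|r^k\|_Y^2+\langle A^*r^k,z-x^k\rangle+\tfrac12\|z-x^k\|_2^2+\alpha\|z\|_1-\beta\langle w^k,z\rangle
\]
majorizes $\mathcal{J}$, agrees with it at $x^k$, and is minimized by $z^k$. Hence $\mathcal{J}(x^{k+1})\le\mathcal{J}(x^k)$. The penalty is nonnegative, so $\|r^k\|_Y^2\le2\mathcal{J}(x^0)$. Soft thresholding changes each coordinate by at most $\alpha$, and thus $\|z^k-x^k+A^*r^k\|_\infty\le\alpha+\beta\le2\alpha$. Now take the inner product with $v$ and sum over the steps.
\end{proof}

\section{Examples}\label{sec6}

We apply the results to versions of the two test problems in \cite{DH20}. In both, $\xd\ne0$ is sparse and ST uses $0<\alpha\le C_0\delta$ with a fixed $C_0$. The cost of PG means the cost of Algorithm \ref{alg2} together with the steps of \eqref{PG} required in Theorem \ref{thm:nonconvex}.

\subsection{Example 1: Compressive sensing}

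Let $A=G/\|G\|$, where $G$ is a standard Gaussian $m\times d$ matrix with $m<d$. Let $H$ be the set of unit vectors satisfying \eqref{cone}. Its Gaussian width is $W=\mathbb{E}\sup_{h\in H}\langle\xi,h\rangle$, where $\xi$ is a standard Gaussian vector. Gordon's inequality (see \cite{T15}) and the standard norm bound state that each of the events
\[
\inf_{h\in H}\|Gh\|_2\ge\sqrt{m-1}-W-s,\qquad\|G\|\le\sqrt d+\sqrt m+s
\]
has probability at least $1-e^{-s^2/2}$.

Suppose that $m\ge W^2+\gamma d$ with $\gamma d\ge2$, and take $s=\gamma\sqrt d/8$. Then $\sqrt{m-1}-W\ge\gamma\sqrt d/4$. With probability at least $1-2e^{-\gamma^2d/128}$, we thus have $\kappa(\delta)\le24/\gamma$ for all $\delta$. PG reaches the error $O(\delta)$ at cost $O(\log(\|\xd\|_1/\delta))$, with constants depending only on $\gamma$, $\tau_1$ and $\tau_2$. The phase transition of $\ell_1$ minimization lies at $m=W^2+O(\sqrt d)$ (\cite{ALMT14}), so this holds at any fixed proportional margin above it.

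For ST, fix $x^0\ne\xd$ and let $v$ be the orthogonal projection of $\xd-x^0$ onto $\ker A$. Almost surely $v\ne0$. By Lemma \ref{lem:ST}, even the fixed accuracy $\|x^k-\xd\|_2\le\|v\|_2/2$ requires
\[
k\ge\frac{\|v\|_2^2}{4C_0\|v\|_1}\cdot\frac1\delta.
\]

\subsection{Example 2: Image deblurring}

Let $Y=L^2(\mathbb{R}/\mathbb{Z})$ with the Haar basis $(\psi_i)$. Let $Ax$ be the periodic Gaussian blur of $\sum_ix_i\psi_i$, which multiplies the $m$th Fourier coefficient by $e^{-\sigma m^2}$, with $\sigma>0$. This operator is compact and injective, and $\|A\|=1$. By Corollary \ref{cor} and Theorem \ref{thm:nonconvex}, PG reaches the error $O(\delta)$ at cost $O(\log(1/\delta))$.

For ST, take $x^0=0$ and suppose that $f=\sum_i\xd_i\psi_i$ is not constant. Below, $c$ and $C$ denote positive constants independent of $\delta$. The function $f$ is a step function on a grid of width $2^{-J}$ for some $J$. Integration by parts shows that $m\hat f(m)$ has period $2^J$ in $m$, and it is not identically zero. For small $\delta$ there is therefore an integer $m$ with
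\[
0\le m-\sqrt{\sigma^{-1}\log(1/\delta)}\le2^J,\qquad|\hat f(m)|\ge c/m.
\]
Let $v$ be the sequence of Haar coefficients of $\cos(2\pi mt+\phi)$, with the phase $\phi$ chosen so that $\langle\xd,v\rangle=|\hat f(m)|$. Then $\|v\|_2\le1$ and $\|Av\|_Y\le\delta$. Each of the $2^j$ coefficients at level $j$ has modulus at most $2^{-j/2}\min\{1,2\pi m2^{-j}\}$, so $\|v\|_1\le C\sqrt m$. Lemma \ref{lem:ST} gives
\[
\|x^k-\xd\|_2\ge\langle\xd-x^k,v\rangle\ge\frac cm-Ck\delta\sqrt m.
\]
Consequently, for all admissible data and all step sizes $s^k\in[0,1]$, the ST iterates satisfy
\[
\|x^k-\xd\|_2\ge\frac{c}{\sqrt{\log(1/\delta)}}\qquad\text{for all}\quad k\le\frac{c}{\delta\,(\log(1/\delta))^{3/4}}.
\]
In both examples, the number of ST steps is exponentially larger than the cost of PG, including the determination of the radius.

\end{document}
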